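# Truthful Scheduling Beyond Two Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the structure of deterministic truthful mechanisms with a bounded approximation ratio for makespan minimization with $m$ tasks and $n$ unrelated machines. For $n=2$ these mechanisms have been understood since 2008. We characterize them for $n=3$ and every $m$: if the allocation rule is Borel measurable then, outside a null set, each machine faces a separate price for each task. For arbitrary $n$ we prove such a separation for any two tasks on which at most three machines in total are competitive. The characterization does not hold for all $n$: for $n\ge 11$ we construct a mechanism with bounded ratio whose prices are non-additive on an open set.

As an application, and without assuming measurability, we obtain a lower bound of $n-(n-1)^2/m$ on the deterministic ratio for all $m\ge n$. Thus the Nisan–Ronen bound of $n$ holds asymptotically as soon as $m/n\to\infty$. For $2n-1$ tasks we get a lower bound of $2(n+1)/3$.

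## 1 Introduction

In the scheduling problem of Nisan and Ronen [1], tasks must be assigned to machines whose processing times are private. A mechanism pays the machines so that truthful reporting is a dominant strategy, and tries to keep the makespan small. The VCG mechanism has approximation ratio $\min\{n,m\}$. Nisan and Ronen proved a lower bound of $2$ and conjectured that the right answer is $n$. They also proved the conjecture for mechanisms with *additive* payments, which leads one to ask whether there are any other mechanisms to consider.

The general lower bound rose to $2.414$ [2] and then to $2.618$ [3]. Giannakopoulos, Hammerl and Poças [4] reached $2.755$ by a close analysis of weak monotonicity on matrices with $n$ rows and only $2n-1$ columns. Their paper is our starting point: we ask what weak monotonicity forces on matrices of a fixed size. Dobzinski and Shaulker [5] subsequently reached $3-\delta$, still with linearly many tasks. Christodoulou, Koutsoupias and Kovács proved a bound of $1+\sqrt{n-1}$ [6] and then the conjecture itself [7]. Their proof of the conjecture places very many tasks between every pair of machines, and selects a few on which the mechanism behaves almost additively. The recent lower bound of $(n+1)/2$ for randomized mechanisms [8, 9] also lets the number of tasks grow without bound.

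These results do not describe the mechanisms themselves. On unrestricted domains such a description is given by Roberts' theorem [10]. For scheduling on two machines, Dobzinski and Sundararajan [11] showed that a bounded ratio forces the tasks to be allocated independently, apart from exceptional profiles (see also [7]). Christodoulou, Koutsoupias and Vidali [12] characterized the decisive two-machine mechanisms. They asked for an extension to more machines, and singled out *threshold mechanisms*, equivalently additive ones, as a central class. Kovács and Vidali [13] treat $n$ machines under further assumptions, including strong monotonicity. We know of no earlier characterization for three machines without an assumption of this kind.

### 1.1 Our Results and Techniques

All mechanisms below are deterministic and truthful, and are defined for all nonnegative cost matrices.

Our main result (Theorem 2) concerns three machines. Every Borel mechanism with bounded ratio is almost everywhere a threshold mechanism. Moreover, once the costs of a task are fixed, its allocation depends on the remaining reports of at most one machine, and that machine does not receive it. This follows from a statement for all $n$ (Theorem 1): almost everywhere, two tasks cannot interact if at most three machines in total are competitive for them.

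Some restriction on the number of machines is necessary. With eleven machines there is a non-additive mechanism that gives every task to a machine whose cost is within a factor $1+\varepsilon$ of the smallest (Theorem 3). Whether bounded ratio forces additivity for $4\le n\le10$ remains open.

The structural result for general $n$ also gives lower bounds for instances of a prescribed size (Theorem 4 and Table 1). Letting $m\to\infty$ recovers the theorem of [7] with a new proof. For three machines and three tasks the bound is $2.618$, compared with $2.2055$ in [5].

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | large $n$ |
|---|---|---|---|---|---|---|---|
| Giannakopoulos et al. [4] | 2.414 | 2.618 | 2.711 | 2.739 | 2.746 | 2.750 | 2.755 |
| Theorem 4 | 2.666 | 3.333 | 4 | 4.666 | 5.333 | 6 | $2(n+1)/3$ |

*Table 1: Lower bounds for $n$ machines and $2n-1$ tasks.*

The key element is a *balance law* (Lemma 3), valid for every $n$. Suppose that some machine would give up task $a$ if it reported zero for task $c$. Then another machine would acquire $a$ by reporting zero for $c$, and conversely. The proof is a parity argument on a cube of instances, carried out inside an induction. With only three competitive machines, the law turns any interaction into a contradiction among four instances.

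We borrow several ideas. Random perturbation of costs to avoid discontinuities appears in [7], and our final averaging is a discrete version of the use of Young's inequality there. Dummy tasks come from [2]. Behaviour at zero costs is central in [8, 9], and [9] also uses alternating sums. Those two papers obtain the behaviour they need by adding unboundedly many tasks and averaging the mechanism. We derive what we need with the number of tasks fixed.

## 2 Notation and Preliminaries

### 2.1 Unrelated Machine Scheduling

An instance is a matrix $t\in\mathbb R_{\ge0}^{n\times m}$, where $t_{ij}$ is the cost of task $j$ for machine $i$. An allocation rule $X$ gives each task to exactly one machine. We say that $i$ *holds* $j$ at $t$ if $X_{ij}(t)=1$. The makespan is $\max_i\sum_jX_{ij}(t)t_{ij}$. The rule has *ratio* $\rho$ if its makespan is always at most $\rho$ times the optimal makespan $\mathrm{OPT}(t)$. Put
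$$W(t)=\sum_j\min_i t_{ij},\qquad\text{so that}\qquad \mathrm{OPT}(t)\le W(t)\le\min\{n,m\}\,\mathrm{OPT}(t).$$

For tasks $a$ and $c$ we abbreviate $a_i=t_{ia}$ and $c_i=t_{ic}$. We write $t[c_i\leftarrow v]$ for the matrix in which that entry is replaced by $v$. When only two entries of machine $i$ vary, "at $(u,v)$" means at $a_i=u$, $c_i=v$.

### 2.2 Truthfulness and Monotonicity

We use the standard description of truthfulness by menus [1]. For fixed reports $t_{-i}$ of the other machines, machine $i$ is offered a family of bundles $S$ with prices $p(S)$. It receives a bundle that maximizes its utility $p(S)-\sum_{j\in S}t_{ij}$. In particular, if $t$ and $t'$ differ only in row $i$, then
$$\sum_j\big(X_{ij}(t)-X_{ij}(t')\big)\big(t_{ij}-t'_{ij}\big)\le0.\tag{WMON}$$

Machine $i$ *faces thresholds* $\psi_{i1},\dots,\psi_{im}$ at $t_{-i}$ if, for every report $t_i$, it holds $j$ when $t_{ij}<\psi_{ij}$ and does not hold $j$ when $t_{ij}>\psi_{ij}$. This is the behaviour induced by the additive prices $p(S)=p(\emptyset)+\sum_{j\in S}\psi_{ij}$.

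### 2.3 Ties and Infinite Costs

Let $\mathcal I$ be the countable set of matrices with entries in $\mathbb Q_{\ge0}\cup\{\infty\}$ that have a finite entry in each column. A column is *positive* if it contains no zero. Whenever we work in $\mathcal I$, all finite values that we substitute are rational.

The next lemma removes ties and makes infinite costs legitimate. Its third property is a tie-free form of the usual monotonicity lemma; compare [4, Lemma 1].

**Lemma 1.** *Take a truthful mechanism with rule $X$ and ratio $\rho$. Let $0<\varepsilon\le1$ and $R=(1+\varepsilon)\rho$. There is a random allocation rule $x$ on $\mathcal I$ such that, almost surely, the following hold for all instances, machines $i$ and distinct tasks $a,c$.*

- **(G1)** *The makespan of $x(t)$ is at most $R\cdot\mathrm{OPT}(t)$.*
- **(G2)** *$x_{ia}$ is nonincreasing in $a_i$.*
- **(G3)** *If $a_i>0$ and two values of $c_i$ give the same $x_{ic}$, then they give the same $x_{ia}$.*
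- **(G4)** *If $i$ holds $a$, lowers $a_i$ by $\delta>0$, and changes a finite $c_i$ by less than $\delta/2$, then it still holds $a$.*

*In addition:*

- **(G5)** *For every instance with $a_i>0$, the probability that $x_{ia}$ can be altered by changing one finite entry of row $i$ by at most $\eta$ is at most $4\eta/(\varepsilon a_i)$.*

*If $X$ is Borel, we may also require that on finite matrices $x$ has the law of $t\mapsto X(\xi\circ t)$. Here $\xi$ is uniform in $[1,1+\varepsilon]^{n\times m}$ and $\circ$ is the entrywise product.*

*Proof.* For an integer $N$, choose the $\xi_{ij}$ independently and uniformly from $\{1+\varepsilon k/N:1\le k\le N\}$. Define $x^N(t)$ by replacing each $\infty$ by $N$, multiplying entrywise by $\xi$, and applying $X$. For each fixed instance, (G1) holds once $N>R\cdot\mathrm{OPT}(t)$. This also settles the other claims when $a_i=\infty$.

Let $a_i$ be finite, and condition on all multipliers except $\xi_{ia}$. Take the best utility of a bundle containing $a$, not counting the cost of $a$, and subtract the best utility of a bundle without $a$. Call the result $\alpha$. Machine $i$ holds $a$ if $\xi_{ia}a_i<\alpha$, and does not if $\xi_{ia}a_i>\alpha$. The value $\alpha$ does not depend on $\xi_{ia}$ or $a_i$, and is $1$-Lipschitz in each other perturbed entry of the row. This gives (G2) and (G4).

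The event in (G5) requires $|\xi_{ia}a_i-\alpha|\le2\eta$, so its probability is at most $4\eta/(\varepsilon a_i)+1/N$.

In (G3) the two chosen bundles agree on $c$. Their utility difference is therefore the same at both reports, so both bundles are optimal at both. If they disagree on $a$, then $\xi_{ia}a_i=\alpha$, which has probability at most $1/N$.

The space of allocation rules on $\mathcal I$ is compact and metrizable in the product topology. Let $x$ be a limit in distribution of a subsequence of $(x^N)$. Each violation considered above is an open event, so its probability under $x$ is at most the limit inferior of its probabilities along the subsequence. There are countably many such events, and the claims follow.

If $X$ is Borel, use the continuous uniform distribution for $\xi$ throughout. The restriction of $x^N$ to finite matrices then does not depend on $N$. ∎

Letting $\eta\to0$ in (G5) shows that, almost surely, $x_{ia}$ is locally constant in each finite entry of row $i$ wherever $a_i>0$.

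## 3 Characterization

Throughout this section, $x$ is the rule of Lemma 1. Fix distinct tasks $a,c$ and an instance $t$ in which both their columns are positive. We say that machine $i$

- *gains* $a$ if it holds $a$ at $t$ but not at $t[c_i\leftarrow0]$;
- *loses* $a$ if it holds $a$ at $t[c_i\leftarrow0]$ but not at $t$.

Gaining and losing $c$ are defined by exchanging the two tasks. We begin with the consequences for a single machine.

**Lemma 2.** *Almost surely, the following hold whenever $i$ gains or loses $a$.*

1. *It does not hold $c$. It still gains, respectively loses, $a$ after $c_i$ is raised to $\infty$.*
2. *If it gains $a$, then $c_i$ can be lowered to a positive value at which it gains $c$.*
3. *If it loses $a$, then $c_i$ can be lowered to a positive value at which it loses both tasks.*

*Proof.* By (G3) and (G2), machine $i$ holds $c$ at $(a_i,0)$ and not at $(a_i,c_i)$. So another machine has a finite cost for $c$, and (G3) gives part 1.

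Let $\tau$ be the supremum of the values $v$ for which $i$ holds $c$ at $(a_i,v)$. Local constancy of $x_{ia}$ at $v=0$, together with (G3), gives $\tau>0$. We also have $\tau<c_i$, by local constancy if $c_i$ is finite and by (G1) otherwise. By (G3), the machine's allocation of the two tasks is the same below $\tau$ as at $0$, and the same above $\tau$ as at $c_i$.

Suppose that $i$ gains $a$. Choose $0<\delta<a_i$ such that it does not hold $a$ at $(a_i-\delta,0)$. Choose $0<v<\tau<w<c_i$ with $w-v<\delta/2$. It holds $a$ at $(a_i,w)$, and hence at $(a_i-\delta,v)$ by (G4). Comparing with $(a_i-\delta,0)$, properties (G3) and (G2) show that it does not hold $c$ at $(a_i-\delta,v)$. Lowering its cost for $a$ preserves this, so it does not hold $c$ at $(0,v)$. Thus it gains $c$ at $(a_i,v)$.

Suppose that $i$ loses $a$. Choose $0<\delta<a_i$ such that it does not hold $a$ at $(a_i-\delta,\infty)$, and choose $v,w$ as before. It holds $a$ at $(a_i,v)$, and hence at $(a_i-\delta,w)$. Comparing with $(a_i-\delta,\infty)$ shows that it also holds $c$ at $(a_i-\delta,w)$, and therefore at $(0,w)$. Thus it loses both tasks at $(a_i,w)$. ∎

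In particular, a machine that gains a task holds exactly one of $a,c$, and a machine that loses a task holds neither.

**Lemma 3 (Balance law).** *Almost surely, at every instance with positive columns $a$ and $c$, the number of machines that gain $a$ equals the number that lose $a$.*

The proof is in Section 3.3. We first derive the characterization from it.

### 3.1 Three Competitive Machines

**Lemma 4.** *Almost surely, the following holds for every $t\in\mathcal I$ with positive columns $a$ and $c$. If all but at most three machines satisfy $\min\{a_i,c_i\}>R(1+R)^2W(t)$, then no machine gains or loses $a$.*

*Proof.* The argument raises only two entries, and each time the machine concerned does not hold that task. The holder's cost is at most $RW$, so each raise multiplies $W$ by at most $1+R$. All other changes lower entries. By (G1), the expensive machines therefore never hold, gain or lose $a$ or $c$, and we ignore them.

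Suppose that the conclusion fails. We apply Lemmas 2 and 3 alternately.

Some machine $k$ gains $a$. Set $c_k=\infty$. Another machine $i$ loses $a$; lower $c_i$ so that $i$ loses both tasks. Now some machine $l$ gains $c$, and $l\notin\{i,k\}$. Set $a_l=\infty$. Machine $l$ still gains $c$, and the only machine that can lose $c$ is $i$. Lower $a_i$ so that $i$ loses both tasks. At the resulting instance $s$, both tasks must be gained. Since $c_k=a_l=\infty$,
$$k\text{ gains }a\qquad\text{and}\qquad l\text{ gains }c.$$

Obtain $s'$ from $s$ by lowering $c_k$ so that $k$ gains $c$. At $s'$, neither $k$ nor $l$ holds $a$, so $i$ does. The machine that loses $c$ holds neither task. Hence **$l$ loses $c$ at $s'$**.

Symmetrically, obtain $s''$ from $s$ by lowering $a_l$ so that $l$ gains $a$. Then **$k$ loses $a$ at $s''$**.

Finally, make both changes to obtain $s'''$. Machine $k$ holds $a$ at $s'''[c_k\leftarrow0]=s''[c_k\leftarrow0]$. So at $s'''$ it either loses $a$ or holds $a$. In the latter case it also holds $c$, by (G3) applied to $s''$ and $s'''$. Likewise, $l$ either loses $c$ at $s'''$ or holds both tasks.

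It follows that at least one of $k,l$ loses a task at $s'''$. It also follows that a single machine holds both tasks: either $k$ or $l$ does, or these two hold neither and $i$ holds both. In particular, no machine gains a task. This contradicts Lemma 3. ∎

### 3.2 Main Result

**Theorem 1.** *Consider a truthful mechanism with a Borel allocation rule $X$ and ratio $\rho<\infty$, for any $n$ and $m$. For almost every $t$ and all distinct tasks $a,c$, the following holds. If all but at most three machines satisfy $\min\{a_i,c_i\}>(1+\rho)^3W(t)$, then*
$$X_{ia}(t)=X_{ia}(t[c_i\leftarrow0])\qquad\text{for every machine }i.$$

*Proof.* Choose $\varepsilon$ so small that $(1+\varepsilon)R(1+R)^2\le(1+\rho)^3$. Every positive real matrix satisfying the hypothesis lies in a box $\{\xi\circ s:\xi\in[1,1+\varepsilon]^{n\times m}\}$, where $s$ is a positive rational matrix satisfying the hypothesis of Lemma 4. By that lemma and the last assertion of Lemma 1, the conclusion holds almost everywhere in each such box. There are countably many boxes. ∎

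**Theorem 2.** *Consider a truthful mechanism for three machines and any number of tasks, with a Borel allocation rule and ratio $\rho<\infty$.*

1. *For each machine $i$ and almost every $t_{-i}$, machine $i$ faces thresholds, and they satisfy*
$$\rho^{-1}\min_{k\ne i}t_{kj}\le\psi_{ij}\le\rho\min_{k\ne i}t_{kj}.$$
2. *For each task $j$ and almost every value of column $j$, there is a machine $h$ with the following property. For almost all values of the other columns, $h$ does not hold $j$, and the holder of $j$ is determined by row $h$ alone.*

Conversely, a mechanism with thresholds as in part 1 has makespan at most $\rho W(t)\le3\rho\,\mathrm{OPT}(t)$. So, up to null sets, part 1 describes exactly the Borel mechanisms with bounded ratio.

*Proof.* For $n=3$ the hypothesis of Theorem 1 always holds. For almost every $t$, its conclusion is valid simultaneously at all matrices obtained by multiplying the entries of row $i$ by positive rationals. By Fubini's theorem, for almost every $t_{-i}$ there is thus a dense product set $D$ of reports on which each $X_{ia}$ depends only on coordinate $a$. This dependence is monotone, so it has a threshold $\psi_{ia}\in[0,\infty]$.

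Let $r$ be any report with $r_a<\psi_{ia}$. Choose $d\in D$ with $r_a<d_a<\psi_{ia}$ and $\sum_{c\ne a}|d_c-r_c|<d_a-r_a$. Machine $i$ holds $a$ at $d$, so by (WMON) it holds $a$ at $r$. The case $r_a>\psi_{ia}$ is symmetric. To bound $\psi_{ij}$, let $i$ report zero for all other tasks. Then $\mathrm{OPT}\le\min_kt_{kj}$, and the ratio $\rho$ gives both inequalities.

For part 2, fix column $j$ and let $u_i$ denote the rest of row $i$. Let $f_i$ be the value of $X_{ij}$ when $u_i$ is replaced by zero. By part 1, for almost every column we have $f_i=X_{ij}$ almost everywhere, and so
$$f_1(u_2,u_3)+f_2(u_1,u_3)+f_3(u_1,u_2)=1\tag{1}$$
almost everywhere.

Suppose that each $f_i$ equals $1$ on a set of positive measure. Draw $p_i,q_i,r_i$ for $i=1,2,3$ independently from a positive density. Almost surely, (1) holds at all 27 triples formed from them. With positive probability,
$$f_1(p_2,p_3)=f_2(q_1,q_3)=f_3(r_1,r_2)=1.$$
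Applying (1) at $(r_1,r_2,p_3)$, $(q_1,p_2,p_3)$ and $(q_1,r_2,q_3)$ then gives
$$f_1(r_2,p_3)=f_2(q_1,p_3)=f_3(q_1,r_2)=0,$$
which contradicts (1) at $(q_1,r_2,p_3)$. Hence one of the functions, say $f_3$, vanishes almost everywhere. Then $f_1(u_2,u_3)=1-f_2(u_1,u_3)$ is almost everywhere a function of $u_3$ alone. ∎

### 3.3 Proof of Lemma 3

Call a machine *eligible* for a task if its cost for that task is finite. Write $E(t)$ for the set of machines eligible for $a$. We first prove the balance law under an extra hypothesis.

**Lemma 5.** *Let $t$ have positive columns $a$ and $c$. Suppose that*
$$\Pr\big[i\text{ holds }c\text{ at }s[c_k\leftarrow\delta]\big]\to0\quad\text{as }\delta\downarrow0\tag{2}$$
*for all distinct $i,k\in E(t)$ and every instance $s$ that agrees with $t$ outside column $c$ and has that column positive. Then, almost surely, equally many machines gain and lose $a$ at $t$.*

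*Proof.* Number the machines so that $E(t)=\{1,\dots,r\}$, and fix $0<\eta<\min_ic_i$. We choose $\delta_1,\dots,\delta_r\in(0,\eta)$ in this order. For $V\subseteq E(t)$, let $t^V$ be $t$ with $c_k$ replaced by $\delta_k$ for all $k\in V$. By (2) we can choose $\delta_k$ so small that
$$\Pr\big[i\text{ holds }c\text{ at }t^V[c_i\leftarrow\eta]\big]\le\eta$$
for all $V$ with $\max V=k$ and all $i\in E(t)\setminus V$.

The bound in (G5) does not depend on column $c$. So, with probability $1-O(\eta)$, the following hold for all $V$ and all $i\in E(t)\setminus V$:

- in $t^V$, the values $0,\delta_i,\eta$ of $c_i$ give the same $x_{ia}$;
- if $V\ne\emptyset$, then $i$ does not hold $c$ at $t^V[c_i\leftarrow\eta]$.

By (G2) and (G3), these imply $x_{ia}(t^V)=x_{ia}(t^{V\cup\{i\}})$ for nonempty $V$. Exactly one eligible machine holds $a$ in each instance. Therefore
$$
\begin{aligned}
0&=\sum_{V\subseteq E(t)}(-1)^{|V|}\sum_{i\in E(t)}x_{ia}(t^V)\\
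&=\sum_{i\in E(t)}\ \sum_{V\not\ni i}(-1)^{|V|}\big(x_{ia}(t^V)-x_{ia}(t^{V\cup\{i\}})\big)\\
&=\sum_{i\in E(t)}\big(x_{ia}(t)-x_{ia}(t[c_i\leftarrow0])\big).
\end{aligned}
$$
The last sum is the number of machines that gain $a$ minus the number that lose it. It does not depend on $\eta$, so it vanishes almost surely. ∎

The next lemma implies that (2) always holds. Since $\mathcal I$ is countable, this will prove Lemma 3. The statement does not follow directly from (G1), because the other tasks can make the optimum large.

**Lemma 6.** *Let column $c$ of $t$ be positive, and let $z$ be any machine. The probability that $z$ holds $c$ at $t[c_z\leftarrow\delta]$ tends to $1$ as $\delta\downarrow0$.*

*Proof.* Let $d$ be the number of positive columns other than $c$. If $d=0$, the optimum is at most $\delta$ and (G1) suffices. Otherwise, choose among these $d$ columns a task $a$ with the fewest eligible machines, say $e$. We use induction on $d$ and, for fixed $d$, on $e$.

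To *push* a machine $i$ means to set $a_i=0$ if it holds $a$, and $a_i=\infty$ otherwise. By (G2) and (G3), pushing preserves $x_{ic}$ when $c_i>0$. Thus the probability that $x_{ic}$ takes a given value is at most the sum of the corresponding probabilities at $a_i=0$ and at $a_i=\infty$. The second term is absent if $i$ is the only eligible machine.

In Steps 1–3, $s$ is any instance that agrees with $t$ outside columns $a,c$ and has both these columns positive.

**Step 1: If $|E(s)|\le e$ and $k\in E(s)$, the lemma holds for $s$ and $k$.** Push $k$. Setting $a_k=0$ reduces $d$, and setting $a_k=\infty$ leaves fewer than $e$ eligible machines. The induction hypothesis applies to both instances. From now on we may therefore assume $z\notin E(t)$.

**Step 2: If $|E(s)|\le e+1$, the balance law holds almost surely at $s$.** We verify (2) for all such $s$ by pushing $i$. At $a_i=0$, machine $k$ holds $c$ with probability tending to $1$, by induction. At $a_i=\infty$ the same is true by Step 1. Now apply Lemma 5.

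**Step 3: If $|E(s)|\le e+1$ and $z\notin E(s)$, the probability that some machine gains $a$ at $s[c_z\leftarrow\delta]$ tends to $0$.** By Step 2 it is enough to bound the probability that a given $i\in E(s)$ loses $a$.

Fix $\eta>0$. Outside an event of probability at most $4\eta/(\varepsilon a_i)$, uniformly in $\delta$, a machine $i$ that loses $a$ holds $a$ at $(a_i,\eta)$. By Lemma 2 and (G3) it then holds $c$ there, and hence also at $(0,\eta)$. The last instance has a smaller $d$, and $i\ne z$, so this has probability tending to $0$. Now let $\eta\to0$.

**Step 4: Each machine $p\ne z$ holds $c$ at $t[c_z\leftarrow\delta]$ with probability tending to $0$.** If $p\in E(t)$, push $p$ and apply the induction hypothesis to both instances.

Otherwise $a_p=\infty$, and we may assume that $\gamma=c_p$ is finite. Put $h=\gamma/5$, and fix an integer $J$ with $Jh>R(W(t)+1)$. We vary $(a_p,c_p)$ in $t[c_z\leftarrow\delta]$, where $\delta\le1$. By (G1), $p$ does not hold $a$ at $(Jh,\gamma)$. By induction and Step 3 respectively, the following hold with probability tending to $1$:

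- (i) $p$ does not hold $c$ at $(0,\gamma/2)$;
- (ii) $p$ does not gain $a$ at $(jh,\gamma)$ for any $1\le j<J$.

Assume both, and suppose that $p$ holds $c$ at $(\infty,\gamma)$. By (G3), it holds $c$ at every $(jh,\gamma)$ where it does not hold $a$. By (i) and (G2), it does not hold $c$ at $(0,\gamma)$, so it holds $a$ there. Let $j<J$ be the largest index such that it holds $a$ at $(jh,\gamma)$.

Then $p$ holds $c$ at $((j+1)h,\gamma)$, and by (G4) also at $(jh,\gamma/2)$. By (i), $j\ge1$. By (ii), it holds $a$ at $(jh,0)$. It holds $c$ at both $(jh,0)$ and $(jh,\gamma/2)$, so (G3) shows that it holds $a$ at $(jh,\gamma/2)$ as well. Lowering $a_p$ to zero now leaves it holding $c$ at $(0,\gamma/2)$. This contradicts (i). ∎

## 4 A Non-Additive Mechanism

With enough machines, gains and losses can be made to cancel around a cycle.

**Theorem 3.** *Let $n\ge11$, $m\ge2$ and $\varepsilon>0$. There is a truthful mechanism with a Borel allocation rule that gives every task to a machine whose cost is at most $1+\varepsilon$ times the smallest, and in which some machine $i$ does not face thresholds for a nonempty open set of $t_{-i}$. Its ratio is at most $(1+\varepsilon)\min\{n,m\}$.*

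*Proof.* Allocate all but two tasks $a,c$ by VCG. Choose $L>2$ with $(L+2)/(L-2)\le1+\varepsilon$. In this proof, costs for $a$ and $c$ are written as offsets from $L$, and an additional payment of $L$ per task is understood. We ignore ties and boundaries of polyhedra until the last paragraph.

**Menus from segments.** Consider the prices
$$p(\{a,c\})=\alpha+\beta,\qquad p(\{a\})=\alpha,\qquad p(\{c\})=\beta,\qquad p(\emptyset)=\pm\theta,$$
with $\theta\ge0$. Compare the machine's choice with its choice under the thresholds $(\alpha,\beta)$. For a segment $\Sigma$ in its plane of reports, let $\Sigma+\langle c\rangle$ be the set obtained by arbitrarily increasing the coordinate $c$. We use the same notation for other coordinates.

- *Bundling menu*, $p(\emptyset)=\theta$. Let $\Sigma$ join $(\alpha-\theta,\beta)$ to $(\alpha,\beta-\theta)$. The machine drops $a$ on $\Sigma+\langle c\rangle$ and drops $c$ on $\Sigma+\langle a\rangle$.
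- *Flipping menu*, $p(\emptyset)=-\theta$. Let $\Sigma$ join $(\alpha,\beta)$ to $(\alpha+\theta,\beta+\theta)$. The machine adds $a$ on $\Sigma+\langle c\rangle$ and adds $c$ on $\Sigma+\langle a\rangle$.

Comparing the four utilities shows that these are the only changes. Every segment of slope $-1$ thus defines a bundling menu, and every segment of slope $+1$ a flipping menu.

**A pair of machines.** Write the reports of a pair as $(a,c,a',c')$, and define
$$\Omega=\{(a,\,c,\,a+c,\,c-a):|a|,|c|\le1\}\subset[-2,2]^4,$$
$$K_1=\Omega+\langle c,c'\rangle,\quad K_2=\Omega+\langle a,c'\rangle,\quad K_3=\Omega+\langle a,a'\rangle,\quad K_4=\Omega+\langle c,a'\rangle.$$
We call the indices $1,\dots,4$ *states*. There are four steps between them, each with an owner and a face.

| step | owner | face | type |
|---|---|---|---|
| $1\to2$ | first machine | $\Omega+\langle c'\rangle$ | bundling |
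| $2\to3$ | second machine | $\Omega+\langle a\rangle$ | bundling |
| $3\to4$ | first machine | $\Omega+\langle a'\rangle$ | flipping |
| $4\to1$ | second machine | $\Omega+\langle c\rangle$ | flipping |

Fix the report of the owner's partner. The section of the face is then empty or a segment in $[-2,2]^2$. In the four rows it lies on the lines $a+c=a'$, $a'+c'=2c$, $c-a=c'$ and $a'-c'=2a$ respectively, so it defines a menu of the stated type. Under this menu:

- in a bundling step $\sigma\to\sigma'$, the owner drops $a$ exactly on $K_\sigma$ and drops $c$ exactly on $K_{\sigma'}$;
- in a flipping step $\sigma\to\sigma'$, the owner adds $c$ exactly on $K_\sigma$ and adds $a$ exactly on $K_{\sigma'}$.

The interior of $K_4$ is disjoint from the other three sets. Indeed, put $u=a'-a-c$ and $v=c'-c+a$. In the interior of $K_4$ we have $v<\min\{0,u\}$, whereas $v\ge u$ on $K_1$ and $v\ge0$ on $K_2\cup K_3$.

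**The cycle.** Take five pairs of machines, indexed by $\mathbb Z_5$, and an eleventh machine called the *collector*. Form a cycle of twenty steps by concatenating the following blocks for $k=0,\dots,4$.

| position in block $k$ | pair | step | other pairs in state 4 |
|---|---|---|---|
| 1 | $k$ | $3\to4$ | $\{k-1\}$ |
| 2 | $k+2$ | $1\to2$ | $\{k-1,k\}$ |
| 3 | $k-1$ | $4\to1$ | $\{k\}$ |
| 4 | $k+2$ | $2\to3$ | $\{k\}$ |

Each pair passes through its four states in cyclic order, and flipping and bundling steps alternate.

Call a step and its owner *active* if its segment is nonempty and the reports of each other pair lie in $K_\sigma$, where $\sigma$ is that pair's state during the step. This does not depend on the owner's report. An active owner *claims* $a$ if its cost is below the $\alpha$ of its menu, and claims $c$ if its cost is below $\beta$.

Let $S$ be the set of pairs whose reports lie in $K_4$. A step can be active only if $S$ is the set in the last column, possibly with the step's own pair added. The possibilities are as follows.

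- $S=\{k-1,k\}$ allows positions 1, 2, 3 of block $k$.
- $S=\{k\}$ allows positions 3, 4 of block $k$ and position 1 of block $k+1$.
- $S=\{k,k+2\}$ and $S=\{k-1,k,k+2\}$ each allow a single step.

So simultaneously active steps lie among three consecutive steps, of types flipping, bundling, flipping, which belong to three different pairs. In particular, no machine owns two active steps.

If a flipping step is active together with another step, its pair's reports lie in the set just before or just after that flipping step. Its owner's costs are then at least $\alpha$ and $\beta$, so it claims nothing. Hence at most one machine makes any claim.

**The mechanism.** First define a base rule for each task $j\in\{a,c\}$. If all costs for $j$ exceed $-2$ and the collector's cost is below $2$, give $j$ to its claimant, or to the collector if there is no claimant. Otherwise give $j$ to the cheapest machine.

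Every machine faces thresholds under this rule. To see this, let $\mu$ be the smallest cost of the other machines for $j$. If $\mu<-2$, the threshold is $\mu$. Otherwise:

- The collector's threshold is $-2$ if there is a claimant, and $\max\{2,\mu\}$ if there is none.
- Any other machine has threshold $\mu$ if the collector's cost exceeds $2$. If it does not, the threshold is the machine's $\alpha$ or $\beta$ when it is active, and $-2$ when it is not.

Offer the corresponding additive prices, with one exception. If both costs of the collector lie in $(-2,2)$, and all costs of machines beyond the eleventh exceed $-2$, offer each active owner the menu of its segment. Each menu depends only on the other machines' reports.

We check that in the exceptional case each task is still chosen exactly once. Between any two consecutive steps, let $Z$ be the product of the five sets $K_\sigma$ for the current states. If the first of the two steps is bundling, its owner drops $c$ exactly on $Z$, and the next owner adds $c$ exactly on $Z$. If the first is flipping, its owner adds $a$ exactly on $Z$, and the next owner drops $a$ exactly on $Z$. All changes to the base allocation therefore cancel.

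A task goes either to a cheapest machine, or to a machine of cost at most $2$ when all its costs are at least $-2$. The choice of $L$ gives the factor $1+\varepsilon$. Each $K_\sigma$ has nonempty interior, so a menu with $\theta>0$ is offered on a nonempty open set of reports.

Finally, all sets and prices above are piecewise linear with finitely many pieces, so the cases we ignored lie in finitely many hyperplanes. Fix a positive direction $w$ parallel to none of them. Define the allocation and the prices at $t$ as their limits at $t+\delta w$ as $\delta\downarrow0$. Each limiting menu depends only on the other machines' reports, and the limiting bundle is optimal in it. ∎

## 5 Lower Bound

The next result needs only Lemma 4. It therefore holds for every $n$ and assumes no measurability.

**Theorem 4.** *Let $n\ge2$, $K\ge1$ and $m\ge K(n-1)+1$. The ratio $\rho$ of any deterministic truthful mechanism, if finite, satisfies*
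$$(\rho-1)(K+1+2\tau)\ge(n-1)(K+2\tau)\tag{3}$$
*for all $\tau\ge0$ with $\tau(\rho-2)\le1$. In particular,*
$$\rho\ge n-\frac{(n-1)^2}{m}\quad\text{for }m\ge n,\qquad\quad\rho\ge\frac{2(n+1)}3\quad\text{for }m\ge2n-1,$$
*and $\rho\ge(3+\sqrt5)/2$ for $n=m=3$.*

*Proof.* Fix an outcome of $x$ that satisfies (G1)–(G4) and Lemma 4. We use $K(n-1)+1$ tasks; any others have cost zero for everyone and are ignored. Fix a rational $\tau>0$ with $\tau(R-2)<1$, and put $z_s=\tau+s$ for $0\le s\le K$.

A *layout* consists of a root machine, a dummy task, and a bijection from the other tasks to the labels $(k,s)$, where $k$ is a non-root machine and $1\le s\le K$. Machine $k$ has cost $z_s$ for task $(k,s)$, and infinite cost for every task without such a label. We choose the root's costs later.

Consider a layout with root $i$ and a task $a$ labelled by $k$. Fix the rows of all machines other than $i,k$, and fix positive finite values $a_i,a_k$. We claim that the holder of $a$ is the same in all completions of this matrix in which no column has two zeros.

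Indeed, for any other task $c$, at most three machines are eligible for $a$ or $c$. Change $(c_i,c_k)$ to $(1,1)$ one entry at a time, starting with the zero if there is one. By Lemma 4, the old and the new value of the entry each give that machine the same allocation of $a$ as the value zero does. Only $i$ and $k$ can hold $a$, so the holder is unchanged.

We may therefore define $w(r,s)=1$ if $i$ holds $a$ when $(a_i,a_k)=(z_r,z_s)$, and $w(r,s)=0$ if $k$ does.

For $s\ge1$ we have $w(0,s)=1$. To see this, give the dummy task cost $\tau$ for $k$ and $\infty$ for $i$. Give every other task except $a$ cost zero for $i$ and $\infty$ for $k$. The optimum is at most $\tau$, and if $k$ held $a$ its load would be at least $1+2\tau>R\tau$. Symmetrically, $w(r,0)=0$ for $r\ge1$.

Define the *level* of $a$ in a layout as the largest $r\in\{0,\dots,K\}$ such that the root holds $a$ at cost $z_r$. By (G2), the level is
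$$\sum_{r=1}^Kw(r,s)\ \text{ for root }i\text{ and label }(k,s),\qquad\sum_{s=1}^K\big(1-w(r,s)\big)\ \text{ for root }k\text{ and label }(i,r).$$
These $2K$ numbers sum to $K^2$.

Choose a layout and a non-dummy task $a$ uniformly at random. Condition on $a$, on the unordered pair consisting of the root and the machine in its label, and on the rows of all other machines. The $2K$ possibilities above are then equally likely, since each has $K!$ completions to a layout. So the average level is $K/2$.

Now fix a layout and $1\le s\le K$, and let $\lambda_k$ be the level of task $(k,s)$. Let the root report $z_{\lambda_k}$ for each task $(k,s)$, report $z_s$ for the dummy task, and report zero elsewhere. By the claim, it holds all $n$ of these tasks. Giving each task $(k,s)$ to machine $k$ shows that the optimum is at most $z_s$. Hence (G1) yields
$$\sum_k(\tau+\lambda_k)\le(R-1)(\tau+s).$$
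Averaging over layouts and $s$ gives
$$(n-1)\Big(\tau+\frac K2\Big)\le(R-1)\Big(\tau+\frac{K+1}2\Big).$$
Letting $\varepsilon\to0$, and using continuity in $\tau$, proves (3).

For the first consequence, take $\tau=0$ and $K=\lfloor(m-1)/(n-1)\rfloor$. Then $\rho\ge n-(n-1)/(K+1)$ and $(K+1)(n-1)\ge m$.

For the other two, note that if $\rho\le2$, then $\tau\to\infty$ gives $\rho\ge n$, which suffices. Otherwise take $\tau=1/(\rho-2)$. With $K=2$, inequality (3) becomes $3\rho-4\ge2(n-1)$. With $K=1$ and $n=3$, it becomes $(\rho-1)^2\ge\rho$. ∎

## References

1. N. Nisan and A. Ronen. Algorithmic mechanism design. *Games and Economic Behavior*, 2001.
2. G. Christodoulou, E. Koutsoupias and A. Vidali. A lower bound for scheduling mechanisms. *Algorithmica*, 2009.
3. E. Koutsoupias and A. Vidali. A lower bound of $1+\phi$ for truthful scheduling mechanisms. *Algorithmica*, 2013.
4. Y. Giannakopoulos, A. Hammerl and D. Poças. A new lower bound for deterministic truthful scheduling. arXiv:2005.10054, 2020.
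5. S. Dobzinski and A. Shaulker. Improved lower bounds for truthful scheduling. arXiv:2007.04362, 2020.
6. G. Christodoulou, E. Koutsoupias and A. Kovács. On the Nisan–Ronen conjecture. *FOCS*, 2021.
7. G. Christodoulou, E. Koutsoupias and A. Kovács. A proof of the Nisan–Ronen conjecture. *STOC*, 2023. arXiv:2301.11905.
8. G. Anastasiadis, G. Christodoulou, E. Koutsoupias, A. Kovács and C. Schecker. Tight bounds for fractional and randomized truthful scheduling. arXiv:2611.06642, 2026.
9. W. Wang, C. Xu and Y. Zhang. Tight analysis of randomized truthful scheduling: an $(m+1)/2$ lower bound. arXiv:2611.05142, 2026.
10. K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, 1979.
11. S. Dobzinski and M. Sundararajan. On characterizations of truthful mechanisms for combinatorial auctions and scheduling. *EC*, 2008.
12. G. Christodoulou, E. Koutsoupias and A. Vidali. A characterization of 2-player mechanisms for scheduling. *ESA*, 2008. arXiv:0807.3427.
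13. A. Kovács and A. Vidali. A characterization of $n$-player strongly monotone scheduling mechanisms. *IJCAI*, 2015.
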